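\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hz}{\hat\zeta}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title[Conjugate Gradient over Equivalent Kernels]{Iteration Complexity of Conjugate Gradient over Equivalent Kernels for Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how soon the kernel conjugate gradient method for functional linear regression can stop if the kernel may be replaced by any other kernel with the same reproducing kernel Hilbert space. For Gaussian covariates and a power-law spectrum, the least number of iterations over all kernels that distort the squared norm by a factor of at most $\rho$ is $\exp\big((\Gamma+o(1))\sqrt{\log n/\log\rho}\big)$, with an explicit constant $\Gamma$. Thus an arbitrarily small change of norm reduces the count from a power of $n$ to less than every power, at the same statistical rate, but no equivalent kernel makes it polylogarithmic. The lower bound extends to every Krylov subspace estimator. Its cause is the splitting of multiple eigenvalues by sampling.
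\end{abstract}
\maketitle

\section{Introduction}
\noindent
In the functional linear regression (FLR) model one observes $n$ independent copies of a pair $(X,Y)$ with
\[
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\]
Here $S$ is a compact subset of a Euclidean space, $X$ is a random element of $L^2(S)$ with $\E\|X\|^2<\infty$, and the noise $\epsilon$ is centred, independent of $X$, and has variance $\sigma^2<\infty$. Following Cai and Yuan \cite{CY}, the slope $\beta^*$ is often sought in a reproducing kernel Hilbert space (RKHS) $\cH$. The difficulty of the problem is then governed by an operator $\Lambda$ that combines the kernel with the covariance of $X$. If its eigenvalues decay like $i^{-1/s}$ and $\beta^*$ satisfies a source condition of order $\alpha$, the minimax rate in the norm of $\cH$ is $n^{-\alpha/(1+s+2\alpha)}$; see \cite{GSS2} and the references there.

Building on Blanchard and Kr\"amer \cite{BK}, Gupta, Sivananthan and Sriperumbudur \cite{GSS} showed that the conjugate gradient (CG) method converges at this rate when it is stopped at the first iteration $m^*$ whose residual is below a given threshold. Their motivation is computational, since $m^*$ iterations cost $O(n^2m^*)$, but they do not estimate $m^*$. The estimates that we know for polynomially decaying spectra are powers of the sample size or of the inverse accuracy. They are found in \cite{Hanke} for deterministic inverse problems, in \cite{VY} for quadratic optimization, and in \cite{BCT} for functional partial least squares.

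In FLR the kernel plays two roles. It determines the space $\cH$, and it acts as a preconditioner for the normal equations. Many kernels generate the same space with equivalent norms. \emph{Which of them makes CG stop first, and how early is that?}

We answer this question for Gaussian covariates. Suppose that the eigenvalues of $\Lambda$ are asymptotic to a multiple of $i^{-1/s}$, and allow the squared norm of $\cH$ to change by a factor of at most $\rho>1$. We prove that the best kernel has
\begin{equation}\label{law}
\log m^*\sim\frac{2\sqrt2}{s}\left(1-\sqrt{\frac{1+2\alpha}{1+s+2\alpha}}\right)\sqrt{\frac{\log n}{\log\rho}}
\end{equation}
in probability. The value is attained by rounding the eigenvalues of $\Lambda$ to a geometric grid, which for fixed $\rho$ preserves all the assumptions of \cite{GSS}. If CG could be run on the rounded population operator, $O(\log n)$ steps would suffice. Sampling, however, splits each multiple eigenvalue into a cluster. The clusters have polynomially small relative width, and yet this width forces \eqref{law}, for every kernel and every Krylov method.

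It is well known in numerical analysis that a narrow cluster can cost CG many steps \cite{Green,CLS}. Our upper bound uses a product polynomial with one factor for each cluster, as do \cite{Kelner,SCH}, and our lower bound is a discrete form of the potential-theoretic method described in \cite{DTT}. The closest work is that of Kelner et al.\ \cite{Kelner}, who obtain nearly matching bounds for a fixed number of prescribed spectral bands; their lower bound is for bands of condition number at least $2$. In our problem the number of bands grows with $n$, their widths tend to zero and are created by the sample, and their positions are optimized. We control the widths through an eigenvalue estimate of Aizenman et al.\ \cite{APSSS}.

Section~\ref{prelim} describes equivalent kernels and quotes the facts on random matrices that we use. Section~\ref{main} contains the assumptions and the main results with their proofs. The supporting lemmas are proved in Section~\ref{supp}.

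\section{Preliminaries and Notations}\label{prelim}
\noindent
Let $k$ be a continuous kernel on $S$ with RKHS $\cH$, let $J:\cH\to L^2=L^2(S)$ be the inclusion, and put $T=JJ^*$. We assume that $J$ is injective with dense range, so that $T^{1/2}$ is unitary from $L^2$ onto $\cH$. Write
\[
C=\E[X\otimes X],\qquad \hat C_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \hat R=\frac1n\sum_{i=1}^nY_iX_i,
\]
and $\Lambda=T^{1/2}CT^{1/2}$, $\hat\Lambda_n=T^{1/2}\hat C_nT^{1/2}$. The positive eigenvalues of $\Lambda$ are $\xi_1\ge\xi_2\ge\cdots$, with orthonormal eigenfunctions $e_i$. Unmarked norms are $L^2$, Euclidean or operator norms.

For $\rho>1$ let $\cD_\rho$ be the set of self-adjoint operators on $L^2$ with $\rho^{-1}I\preceq D\preceq I$. The Hilbert norms $\|\cdot\|'$ on $\cH$ that satisfy
\[
\|f\|_{\cH}^2\le\|f\|'^{\,2}\le\rho\|f\|_{\cH}^2
\]
are exactly those given by $\|T^{1/2}f\|'=\|D^{-1/2}f\|$ with $D\in\cD_\rho$. The reproducing kernel of this norm is
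\[
k_D(t,t')=\big\langle DT^{-1/2}k(t,\cdot),T^{-1/2}k(t',\cdot)\big\rangle .
\]
It is continuous and its integral operator is $T^{1/2}DT^{1/2}$. We call $k_D$ an \emph{equivalent kernel of distortion at most $\rho$}.

The map $U=T^{1/2}D^{1/2}$ is unitary from $L^2$ onto the RKHS of $k_D$, and we use it to transfer CG to $L^2$. For $\beta^*\in\cH$ put $Z_i=D^{1/2}T^{1/2}X_i$ and
\begin{gather*}
\Lambda_D=D^{1/2}\Lambda D^{1/2},\qquad A=D^{1/2}\hat\Lambda_nD^{1/2}=\frac1n\sum_{i=1}^nZ_i\otimes Z_i,\\
h=U^{-1}\beta^*,\qquad w=\frac1n\sum_{i=1}^n\epsilon_iZ_i,\qquad y=D^{1/2}T^{1/2}\hat R=Ah+w.
\end{gather*}
The $m$-th Krylov subspace for the kernel $k_D$ is $\mathcal K_m(D)=\{Uq(A)y:\deg q<m\}$. The CG iterate of \cite{GSS} is its element with the least residual $\|y-Aq(A)y\|$. Let $\cP_m^0$ be the set of real polynomials $p$ with $\deg p\le m$ and $p(0)=1$. The stopping index for a threshold $\Omega$ is then
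\begin{equation}\label{stop}
m^*(D)=\min\big\{m\ge0:\ \|p(A)y\|\le\Omega\ \text{ for some }p\in\cP_m^0\big\}.
\end{equation}

We denote the eigenvalues of $\Lambda_D$ and $A$, in decreasing order and with multiplicity, by $\zeta_i$ and $\hz_i$. The min--max principle gives
\begin{equation}\label{ostr}
\xi_i/\rho\le\zeta_i\le\xi_i .
\end{equation}
The orthonormal eigenfunctions $\hat e_i$ are chosen as functions of $A$, and $y_i,h_i,w_i$ are the coordinates of $y,h,w$ along $\hat e_i$.

One equivalent kernel will be singled out. Put $t_j=\xi_1\rho^{-j}$ for $j\ge0$, let $[\xi]$ be the largest $t_j$ not exceeding $\xi$, and define $D_\rho\in\cD_\rho$ by
\[
D_\rho e_i=([\xi_i]/\xi_i)\,e_i,\qquad D_\rho=I\ \text{ on }\ker\Lambda .
\]
We call $k_{D_\rho}$ the \emph{rounded kernel}. For it, $\zeta_i=[\xi_i]$.

Throughout, $\ell=\log n$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. Positive constants $c,c'$ and those implied by $\lesssim$ and $O(\cdot)$ may depend on the model and on fixed auxiliary parameters, but not on $n$ or $D$. Inequalities are claimed for large $n$. The next lemma collects known results.

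\begin{lemma}\label{gauss}
The following hold with an absolute constant $c$.
\begin{enumerate}
\item \cite{KL} If $V_1,\dots,V_n$ are independent centred Gaussian elements of a separable Hilbert space with covariance $\Sigma$, and $\|\Sigma\|\le1$, then
\[
\E\Big\|\frac1n\sum_iV_i\otimes V_i-\Sigma\Big\|\le c\Big(\sqrt{\tr(\Sigma)/n}+\tr(\Sigma)/n\Big).
\]
\item \textup{(Chevet--Gordon inequality and Gaussian concentration \cite{Ver})} If $G_i$ are independent standard Gaussian vectors in $\R^n$ and $a_i\ge0$ are summable, then with probability at least $1-e^{-n/2}$,
\[
\Big\|\sum_ia_iG_iG_i^\top\Big\|^{1/2}\le\Big(\sum_ia_i\Big)^{1/2}+2\big(n\max_ia_i\big)^{1/2}.
\]
\item \cite{Ver} For $N\le n$, all singular values of an $n\times N$ standard Gaussian matrix are within $\sqrt N+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$.
\item \cite[Theorem 2]{APSSS} Let $\Xi$ be an $N\times N$ standard Gaussian matrix, $V=(\Xi+\Xi^\top)/\sqrt{2N}$, and let $V_0$ be a fixed symmetric matrix. For every interval $I$ and integer $r\ge1$, the probability that $V_0+V$ has at least $r$ eigenvalues in $I$ is at most $(cN|I|)^r/r!$.
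\end{enumerate}
\end{lemma}

\section{The Main Result}\label{main}
\noindent
The first three assumptions are those of \cite{GSS}. The fourth is needed for the lower bounds and for the sharp constant, and it implies the third.\vspace{1mm}

\noindent\textbf{Assumption 1.} (\textit{Source Condition}) $\beta^*=T^{1/2}\Lambda^\alpha g$ for some $\alpha>0$ and $g\in L^2$.\vspace{1mm}

\noindent\textbf{Assumption 2.} (\textit{Decay Condition}) $b\,i^{-1/s}\le\xi_i\le B\,i^{-1/s}$ for all $i\ge1$, where $0<s<1$ and $b,B>0$.\vspace{1mm}

\noindent\textbf{Assumption 3.} (\textit{Fourth Moment Condition}) $\E\langle X,f\rangle^4\le c_0(\E\langle X,f\rangle^2)^2$ for all $f\in L^2$.\vspace{1mm}

\noindent\textbf{Assumption 4.} (\textit{Gaussian Design}) $X$ is a centred Gaussian element of $L^2$, and $\sigma>0$.\vspace{1mm}

The noise need not be Gaussian. We put
\[
\theta=\frac1{1+s+2\alpha},\qquad \Omega=(2+\tau)n^{-(1+\alpha)\theta},\qquad \omega=\frac{\limsup_i i^{1/s}\xi_i}{\liminf_i i^{1/s}\xi_i},
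\]
where $\tau>0$ is fixed. This $\Omega$ is the threshold of \cite{GSS}. The distortion $\rho=\rho_n$ may be constant or may vary with $n$, subject to
\begin{equation}\label{range}
\liminf_n\rho_n>1,\qquad \log\rho_n=o\big(\ell/(\log\ell)^2\big).
\end{equation}
In particular $\rho=n^{o(1)}$. For $a>0$ and $0\le r<1/a$ define
\[
\Gamma_a(r)=\int_0^r\sqrt{\frac2{1-at}}\,dt=\frac{2\sqrt2}{a}\big(1-\sqrt{1-ar}\big).
\]
Note that $2s\theta<1$, and that $\Gamma_s(\theta)$ is the constant in \eqref{law}.

\begin{theorem}\label{thm1}
Suppose that Assumptions 1--3 and \eqref{range} hold, and let $\delta>0$.
\begin{enumerate}
\item Let $a=s$ if Assumption 4 holds, and $a=2s$ otherwise. Then the rounded kernel satisfies, w.h.p.,
\[
\log m^*(D_\rho)\le(\Gamma_a(\theta)+\delta)\sqrt{\log n/\log\rho}.
\]
\item Under Assumption 4, every deterministic sequence $D=D_n\in\cD_\rho$ satisfies, w.h.p.,
\[
\log m^*(D)\ge(\Gamma_s(\theta)-\delta)\sqrt{\log n/\log(\omega\rho)}.
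\]
\end{enumerate}
Hence, under Assumption 4, if $\omega=1$ or $\rho\to\infty$, the rounded kernel satisfies \eqref{law}, and no kernel of distortion at most $\rho$ has a smaller constant.
\end{theorem}

\begin{proof}
\textit{Upper bound.} Let $D=D_\rho$ and $\Delta=\log\rho$. Fix $\eta>0$ with $\max\{a,1\}(\theta+\eta)<1$, put $\lambda=n^{-\theta-\eta}$, and let $K$ be the largest $j$ with $t_j>\lambda/2$. Then $K\Delta/\ell\to\theta+\eta$. For $0\le j\le K$ put
\[
L_j=\tfrac12(\ell-aj\Delta),\qquad \gamma_j=(1+\eta)\sqrt{\Delta/L_j},\qquad R_j=\ell\exp(\gamma_{j+1}+\dots+\gamma_K).
\]
We have $c\ell\le L_j\le\ell/2$, and $\gamma_j$ increases with $j$.

By Lemma~\ref{conc}, the spectrum of $A$ w.h.p.\ has the following form. If $\zeta_i\le\lambda/2$, then $\hz_i\le\lambda$. Otherwise $\zeta_i=t_j$ for some $j\le K$, and
\begin{equation}\label{cluster}
|1-\hz_i/t_j|\le2\ell^2(t_j^{-a}/n)^{1/2}=\exp\big(-L_j+O(\log\ell)\big).
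\end{equation}
Consider the polynomial
\[
p(x)=\prod_{j=0}^K(1-x/t_j)^{\lceil R_j\rceil}.
\]
On $[0,\lambda]$ every factor has modulus at most $1$, because $\lambda<2t_K$.

Now let $x=\hz_i$ satisfy \eqref{cluster}, so that $x\le2t_j$. The factors with index below $j$ again have modulus at most $1$. For the index $j+d$ with $d\ge1$ we have
\[
|1-x/t_{j+d}|\le2\rho^d,\qquad \lceil R_{j+d}\rceil\le(1+1/\ell)R_je^{-\gamma_jd}.
\]
Since $\sum_{d\ge1}de^{-\gamma d}\le\gamma^{-2}$ and $\sum_{d\ge1}e^{-\gamma d}\le\gamma^{-1}$ for $\gamma>0$,
\begin{align*}
\log|p(x)|&\le R_j\Big[-L_j+O(\log\ell)+\Big(1+\frac1\ell\Big)\Big(\frac{\Delta}{\gamma_j^2}+\frac{\log2}{\gamma_j}\Big)\Big]\\
&=R_j\Big[-L_j+\frac{L_j}{(1+\eta)^2}+O(\sqrt\ell)\Big]\le-c\ell^2 .
\end{align*}
As $\|y\|=O_P(1)$, Lemma~\ref{low} gives, w.h.p.,
\[
\|p(A)y\|\le\|1_{[0,\lambda]}(A)y\|+e^{-c\ell^2}\|y\|\le\Omega .
\]
Therefore $m^*(D_\rho)\le\deg p\le2(K+1)R_0$, and
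\[
\log m^*(D_\rho)\le O(\log\ell)+(1+\eta)\sqrt{\frac\ell\Delta}\ \sum_{j=1}^K\frac\Delta\ell\sqrt{\frac2{1-aj\Delta/\ell}} .
\]
The sum is a Riemann sum that tends to $\Gamma_a(\theta+\eta)$, and $\log\ell=o(\sqrt{\ell/\Delta})$ by \eqref{range}. Taking $\eta$ small proves (1).\vspace{1mm}

\textit{Lower bound.} Apply Lemma~\ref{core} with $\theta'=\theta$, and take $\eta$, $I_j$ and $x_j$ from it. Call an index $i$ \emph{bad} if $y_i^2\le\ell^{-4}\hz_i/n$. By Lemma~\ref{small} and Markov's inequality, the probability that the event $\mathcal G$ of that lemma occurs and more than a quarter of $I_j$ is bad is $O(\ell^{-2})$. There are $O(\ell)$ sets $I_j$, so w.h.p.\ at most a quarter of each is bad.

Let $p\in\cP_m^0$ with $\log m\le(\Gamma_s(\theta)-\delta)\sqrt{\ell/\log(\omega\rho)}$. By Lemma~\ref{core} there is a $j$ such that at least a quarter of the indices $i\in I_j$ are not bad and have $|p(\hz_i)|>1/e$. Hence
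\[
\|p(A)y\|^2\ge n^{-o(1)}|I_j|\frac{x_j}n\ge n^{-1-(1-s)(\theta-\eta)-o(1)} .
\]
Since $1+(1-s)\theta=2(1+\alpha)\theta$, the right side is $n^{(1-s)\eta-o(1)}\Omega^2>\Omega^2$. This holds for all such $p$ at once, and (2) follows from \eqref{stop}.
\end{proof}

The saving in (1) has no cost in the rate when $\rho$ is fixed. Indeed, $D=D_\rho$ commutes with $\Lambda$, so
\begin{equation}\label{source}
h=\Lambda_D^\alpha g_D,\qquad g_D=D^{-\alpha-1/2}g,\qquad\|g_D\|\le\rho^{\alpha+1/2}\|g\| .
\end{equation}
By \eqref{ostr} and \eqref{source}, the rounded kernel satisfies Assumptions 1--3 with the same $\alpha$ and $s$. The theorem of \cite{GSS}, which states under these assumptions that the stopped iterate has $L^2$ error $O_P(n^{-\alpha\theta})$, therefore applies to it.

One may ask whether a different stopping rule or a different iteration could avoid the lower bound. The next theorem rules this out. It covers all elements of the Krylov subspace, and so it includes partial least squares, gradient descent with any step sizes, and momentum methods. A slope with only a few nonzero coordinates can be easy, so we draw the slope at random from the source class.

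\begin{theorem}\label{thm2}
Suppose that Assumptions 2 and 4 and \eqref{range} hold, and let $D=D_n\in\cD_\rho$ be deterministic. Let $\beta^*=T^{1/2}\Lambda^\alpha g$, where
\[
g=\sum_{i\ge1}\frac{g_i}{\sqrt i\,\log(i+1)}\,e_i\in L^2
\]
and the $g_i$ are standard Gaussian, independent of each other, of the covariates and of the noise. For $0<\theta'\le\theta$ and $\delta>0$ there is $c>0$ such that w.h.p.\ every $\beta\in\mathcal K_m(D)$ with
\[
\log m\le(\Gamma_s(\theta')-\delta)\sqrt{\log n/\log(\omega\rho)}
\]
satisfies $\|\beta-\beta^*\|_{\cH}\ge n^{-\alpha\theta'+c}$ and $\|\beta-\beta^*\|_{L^2}\ge n^{-(\alpha+1/2)\theta'+c}$.
\end{theorem}

\begin{proof}
Take $\eta$, $I_j$ and $x_j$ from Lemma~\ref{core}. Condition on covariates for which its conclusions hold, together with those of Lemma~\ref{conc} for $D=I$.

\textit{Size of the signal.} Let $i\in I_j$ and $f=D^{-1/2}\hat e_i$, so that $\|f\|\ge1$ and $h_i=\langle f,\Lambda^\alpha g\rangle$. The eigenvalue equation gives
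\[
f=\hat\Lambda_n^{1/2}f',\qquad f'=\hz_i^{-1}\hat\Lambda_n^{1/2}D^{1/2}\hat e_i,\qquad\|f'\|^2=1/\hz_i .
\]
Put $t=\hz_i/6$ and $P=1_{[0,t]}(\Lambda)$. Lemma~\ref{conc} gives $\hat\Lambda_n\preceq2\Lambda+tI$, so $\|P\hat\Lambda_nP\|\le3t$ and $\|Pf\|^2\le1/2$. Thus $\|(I-P)f\|^2\ge1/2$. Since $\xi_r>t$ implies $r\le(B/t)^s$, the centred Gaussian variable $h_i$ has variance
\[
\sum_r\frac{\xi_r^{2\alpha}\langle f,e_r\rangle^2}{r\log^2(r+1)}\gtrsim\ell^{-2}\hz_i^{\,2\alpha+s}.
\]
Also $w_i$ has second moment $\sigma^2\hz_i/n$. So, with probability $1-O(\ell^{-2})$,
\begin{equation}\label{good}
h_i^2\ge\ell^{-6}\hz_i^{\,2\alpha+s}\qquad\text{and}\qquad w_i^2\le\ell^2\hz_i/n .
\end{equation}
By Markov's inequality and a union bound over $j$, w.h.p.\ \eqref{good} holds for three quarters of each $I_j$. Because $n\hz_i^{\,1+s+2\alpha}\ge n^{\eta/\theta-o(1)}$, it implies $|w_i|/\hz_i\le|h_i|/10$.

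\textit{Size of the error.} Let $\beta=Uq(A)y$ and $p(x)=1-xq(x)$. The $i$-th coordinate of $h-q(A)y$ is
\[
p(\hz_i)h_i-(1-p(\hz_i))\,w_i/\hz_i .
\]
If $|p(\hz_i)|>1/e$, then $|1-p(\hz_i)|\le4|p(\hz_i)|$. If \eqref{good} holds too, this coordinate has modulus at least $|h_i|/5$. By Lemma~\ref{core}, both conditions hold on a quarter of some $I_j$. Consequently
\begin{align*}
\rho\,\|\beta-\beta^*\|_{\cH}^2&\ge\|h-q(A)y\|^2\ge n^{-o(1)}x_j^{2\alpha},\\
\|\hat C_n\|\,\|\beta-\beta^*\|_{L^2}^2&\ge\|A^{1/2}(h-q(A)y)\|^2\ge n^{-o(1)}x_j^{2\alpha+1}.
\end{align*}
As $x_j\ge n^{-\theta'+\eta}$ and $\|\hat C_n\|=O_P(1)$, the claim follows with $c=\alpha\eta/2$.
\end{proof}

With $\theta'=\theta$, this shows that no Krylov method reaches the minimax rate in $\cH$ sooner than the bound of Theorem~\ref{thm1}(2) allows. With $\theta'$ small, it shows that polylogarithmically many iterations give no polynomial rate at all, even in $L^2$.

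We next check that the gain from rounding is real, in that the original kernel does need a power of $n$ when its spectrum is regular.

\begin{proposition}\label{poly}
Suppose that Assumptions 1, 2 and 4 hold and that $\xi_i=b_1i^{-1/s}(1+O(i^{-c_1}))$ for some $b_1,c_1>0$. Then there is $c>0$ such that $m^*(I)\ge n^c$ w.h.p.
\end{proposition}

\begin{proof}
Put $x=n^{-(1-s)\theta/2}$, so that $n\Omega^2=(2+\tau)^2x^2$. Let $M=\lceil n^\kappa\rceil$ with $0<\kappa<(1-s)\theta/10$, and let $i_j=\lceil(b_1M/(jx))^s\rceil$ for $1\le j<M$. By the hypothesis and Lemma~\ref{conc}, w.h.p.
\[
\hz_{i_j}=(jx/M)\big(1+O(n^{-c'})\big)
\]
for all $j$, where $c'>0$ does not depend on $\kappa$. Choose $\kappa<c'$. Then these eigenvalues lie in $[x/(2M),x]$, and every point of $[0,x]$ is within $2x/M$ of one of them. By Lemma~\ref{small} with $u=M^{-2}$, w.h.p.\ $ny_{i_j}^2\ge x/(2M^5)\ge4n\Omega^2$ for all $j$.

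If $p\in\cP_m^0$ and $\|p(A)y\|\le\Omega$, it follows that $|p(\hz_{i_j})|\le1/2$ for all $j$. Let $p_{\max}=\max_{[0,x]}|p|\ge1$. The Markov brothers' inequality gives $|p'|\le2m^2p_{\max}/x$ on $[0,x]$. Hence $p_{\max}\le1/2+4m^2p_{\max}/M$, and so $m^2\ge M/8$.
\end{proof}

For example, let $X$ be Brownian motion on $[0,1]$, $k(t,t')=\min\{t,t'\}$ and $\alpha=1/2$. Then $\xi_i=(\pi(i-\frac12))^{-4}$ and $s=1/4$, so CG with the kernel $k$ needs a power of $n$ iterations. The rounded kernel multiplies each coefficient in the sine expansion of $k$ by a number in $(1/\rho,1]$. It has $\log m^*\sim(8\sqrt2-32/3)\sqrt{\log n/\log\rho}$.

We close with three comments on scope. First, the results are asymptotic and assume exact arithmetic, and the rounded kernel depends on $C$. Theorem~\ref{thm1} describes the limit of what a choice of kernel can achieve, even with full knowledge of the covariance. Second, the lower bounds hold for every deterministic sequence, so they also hold for random $D$ independent of the sample and of the slope, such as a kernel learned from unlabelled curves. Independence cannot be dropped. If one diagonalizes $\hat\Lambda_n$ and rounds its eigenvalues, simple roots at the $O(\ell)$ grid points above $n^{-3}$ meet the threshold, because $\|1_{[0,t]}(A)y\|^2\le t\,n^{-1}\sum_iY_i^2$. Third, there is no conflict with the logarithmic iteration counts of preconditioned ridge solvers such as \cite{FALKON}. Those methods solve a penalized problem, with a preconditioner that is far from being a bounded change of norm.

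\section{Supplementary Results}\label{supp}
\noindent
In this section Assumptions 2 and 3 and \eqref{range} are in force, $D=D_n\in\cD_\rho$ is deterministic, and $a$ is as in Theorem~\ref{thm1}. By \eqref{ostr},
\[
\mathcal N(t):=\tr\big(\Lambda_D(\Lambda_D+tI)^{-1}\big)\lesssim t^{-s}\qquad(t>0).
\]
The first two lemmas are variants of standard estimates in the analysis of CG \cite{BK,GSS}. Put
\[
\cE(t)=\big\|(\Lambda_D+tI)^{-1/2}(A-\Lambda_D)(\Lambda_D+tI)^{-1/2}\big\| .
\]

\begin{lemma}\label{conc}
W.h.p., $\cE(t)\le\ell^2(t^{-a}/n)^{1/2}$ for all $t\in[1/n,\xi_1]$. Moreover, for all $t>0$ and all $i$,
\[
\pm(A-\Lambda_D)\preceq\cE(t)(\Lambda_D+tI),\qquad|\hz_i-\zeta_i|\le\cE(t)(\zeta_i+t).
\]
\end{lemma}

\begin{proof}
Let $V=(\Lambda_D+tI)^{-1/2}Z_1$. Assumption 3 and the Cauchy--Schwarz inequality give $\E\|V\|^4\le c_0\mathcal N(t)^2$. Bounding the operator norm by the Hilbert--Schmidt norm, we get $\E\,\cE(t)^2\le c_0\mathcal N(t)^2/n$. Under Assumption 4 we use Lemma~\ref{gauss}(1) instead. In both cases $\E\,\cE(t)\lesssim(t^{-a}/n)^{1/2}$ for $t\ge1/n$.

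By Markov's inequality, with probability $1-O(1/\ell)$ we have $\cE(t)\le\frac12\ell^2(t^{-a}/n)^{1/2}$ at all the $O(\ell)$ points $t=2^j/n\le\xi_1$, $j\ge0$. Since $\cE$ is nonincreasing and $a<2$, the first claim follows. The operator inequalities restate the definition of $\cE(t)$, and the min--max principle turns them into the eigenvalue bound.
\end{proof}

\begin{lemma}\label{low}
Suppose that Assumption 1 holds and $D=D_\rho$. Let $\lambda=n^{-\theta-\eta}$, where $\eta>0$ and $\max\{a,1\}(\theta+\eta)<1$. Then $\|1_{[0,\lambda]}(A)y\|=o_P(\Omega)$.
\end{lemma}

\begin{proof}
Let $F=1_{[0,\lambda]}(A)$ and let $v$ be a unit vector in its range. W.h.p.\ $\cE(\lambda)\le1/2$, and then
\[
\langle v,(\Lambda_D+\lambda I)v\rangle\le2\langle v,(A+\lambda I)v\rangle\le4\lambda .
\]
Since $\E\|(\Lambda_D+\lambda I)^{-1/2}w\|^2=\sigma^2\mathcal N(\lambda)/n$, we obtain
\[
\|Fw\|=O_P\big(\sqrt{\lambda^{1-s}/n}\big)=O_P\big(n^{-(1-s)\eta/2}\Omega\big).
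\]

Next we show that $\|\Lambda_D^\alpha F\|=O_P(n^{-\alpha\theta})$. Assumption 3 gives $\|A-\Lambda_D\|_{HS}=O_P(n^{-1/2})$. If $\alpha\le1/2$, Jensen's inequality gives $\|\Lambda_D^\alpha v\|\le\langle v,\Lambda_Dv\rangle^\alpha\le(4\lambda)^\alpha$. If $1/2<\alpha\le1$, it gives $\|\Lambda_D^\alpha v\|\le\|\Lambda_Dv\|^\alpha\le(\lambda+\|A-\Lambda_D\|)^\alpha$, and here $\theta<1/2$. If $\alpha>1$, the map $x\mapsto x^\alpha$ is Lipschitz on bounded intervals, hence Lipschitz in the Hilbert--Schmidt norm on bounded sets of positive operators. So $\|\Lambda_D^\alpha v\|\le\lambda^\alpha+O_P(n^{-1/2})$, and here we use $\alpha\theta<1/2$.

Finally, \eqref{source} yields $\|FAh\|\le\lambda\|F\Lambda_D^\alpha\|\,\|g_D\|=O_P(\rho^{\alpha+1/2}n^{-\eta}\Omega)=o_P(\Omega)$.
\end{proof}

The remaining lemmas serve the lower bounds. The first says that the noise puts mass on every empirical eigenvalue.

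\begin{lemma}\label{small}
Suppose that Assumption 4 holds and $\beta^*\in\cH$. Let $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)$ and $\mathcal G=\{\|\boldsymbol\epsilon\|\ge\sigma\sqrt n/2\}$. Then $\mathcal G$ occurs w.h.p., and for $i\le n$ and $u>0$,
\[
\mathbb P\Big(\mathcal G\cap\big\{|y_i|\le u(\hz_i/n)^{1/2}\big\}\Big)\le4u/\sigma .
\]
\end{lemma}

\begin{proof}
The first claim is the law of large numbers. Define $\mathbf Z:L^2\to\R^n$ by $\mathbf Zf=(\langle Z_r,f\rangle)_{r\le n}$, so that $A=\mathbf Z^*\mathbf Z/n$ and $w=\mathbf Z^*\boldsymbol\epsilon/n$. This operator has rank $n$ almost surely, and its law is invariant under orthogonal transformations of $\R^n$. Hence the law of $(A,w,\|\boldsymbol\epsilon\|)$ is unchanged if we replace $\boldsymbol\epsilon$ by $\|\boldsymbol\epsilon\|\varpi$, where $\varpi$ is uniform on the unit sphere and independent of everything else. After this replacement,
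\[
(n/\hz_i)^{1/2}y_i=(n\hz_i)^{1/2}h_i+\|\boldsymbol\epsilon\|\,\big\langle(n\hz_i)^{-1/2}\mathbf Z\hat e_i,\varpi\big\rangle .
\]
Given $\mathbf Z$ and $\|\boldsymbol\epsilon\|$, the inner product is distributed as a coordinate of $\varpi$, whose density is at most $\sqrt n$ for $n\ge3$. So on $\mathcal G$ the left side has conditional density at most $2/\sigma$.
\end{proof}

Lemma~\ref{conc} shows that a multiple eigenvalue $x$ is spread over a relative width of at most about $(x^{-s}/n)^{1/2}$. We now show that no kernel can produce substantially narrower clusters.

\begin{lemma}\label{split}
Suppose that Assumption 4 holds. Let $0<\eta<\theta$ and $0<\kappa<s\eta$, and put $W(x)=n^{-2\kappa}(x^{-s}/n)^{1/2}$. Then w.h.p., for all $x\in[n^{-\theta},n^{-\eta}]$,
\[
\#\{i:\ |\log(\hz_i/x)|\le W(x)\}\lesssim n^{-\kappa}x^{-s}.
\]
\end{lemma}

\begin{proof}
Fix $x\in[n^{-\theta}/2,2n^{-\eta}]$ and put $x'=x(1+W(x))$. We show that $(x,x']$ contains $O(n^{-\kappa}x^{-s})$ eigenvalues of $A$, except with probability $O(\exp(-n^c))$. This suffices. Indeed, polynomially many consecutive intervals of this form cover the range, and each interval in the statement is covered by a bounded number of them.

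\textit{Reduction to a finite matrix.} Let $N=\lceil(10B/x)^s\rceil$, so that $n^{s\eta}\lesssim N=o(n)$. The nonzero eigenvalues of $A$ are those of the Gram matrix
\[
\mathbf K=\frac1n\sum_i\zeta_iG_iG_i^\top=\frac1nG\Sigma G^\top+\mathbf K_2 .
\]
Here the $G_i$ are independent standard Gaussian vectors in $\R^n$, $G=(G_1,\dots,G_N)$, $\Sigma=\operatorname{diag}(\zeta_1,\dots,\zeta_N)$, and $\mathbf K_2$ collects the terms with $i>N$. Since $\zeta_i\le Bi^{-1/s}$ and $N=o(n)$, Lemma~\ref{gauss}(2) gives $\|\mathbf K_2\|\le5BN^{-1/s}\le x/2$, except with probability $e^{-n/2}$. We condition on such a $\mathbf K_2$, which is independent of $G$.

For $z\ge x$ put
\[
M(z)=\frac xnG^\top(zI-\mathbf K_2)^{-1}G-x\Sigma^{-1},\qquad \Phi=n^{-1/2}(zI-\mathbf K_2)^{-1/2}G\Sigma^{1/2}.
\]
The matrix $\mathbf K-zI$ is congruent to $\Phi\Phi^\top-I$, and $M(z)$ is congruent to $\Phi^\top\Phi-I$. So the number of eigenvalues of $\mathbf K$ above $z$ equals the number of positive eigenvalues of $M(z)$. By Lemma~\ref{gauss}(3) we may assume $\|G\|^2\le4n$, and then $\|M(x)-M(x')\|\le16W(x)$. By Weyl's inequality, the number of eigenvalues of $A$ in $(x,x']$ is at most the number of eigenvalues of $M(x)$ in $(0,16W(x)]$.

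\textit{Extraction of a symmetric Gaussian matrix.} Put $Q=x(xI-\mathbf K_2)^{-1}$ and $\mu=n^{-\kappa}$. Then $I\preceq Q\preceq2I$ and $W(x)\lesssim\mu^2\sqrt{N/n}$. Write $G=G'+\mu G''$, where $G'$ and $G''$ are independent, with independent centred Gaussian entries of variances $1-\mu^2$ and $1$. Then $M(x)=M_0+M_1+M_2$, where $M_0$ depends only on $G'$ and $\mathbf K_2$, and
\[
M_1=\frac\mu n\big(G'^\top QG''+G''^\top QG'\big),\qquad M_2=\frac{\mu^2}n\big(G''^\top QG''-\tr(Q)I\big).
\]
Bernstein's inequality for weighted sums of $\chi^2$ variables, applied on a $1/4$-net of the unit sphere of $\R^N$ with at most $9^N$ points, gives $\|M_2\|\lesssim\mu^2\sqrt{N/n}$, except with probability $2e^{-N}$. It therefore remains to count the eigenvalues of $M_0+M_1$ in a fixed interval of length $O(\mu^2\sqrt{N/n})$.

Condition also on $G'$. By Lemma~\ref{gauss}(3) we may assume $G'^\top G'\succeq(n/4)I$. The columns of $G'^\top QG''$ are independent centred Gaussian vectors with covariance $G'^\top Q^2G'\succeq(n/4)I$. So this matrix has the law of $(\sqrt n/2)\,\Xi+\Xi'$, where $\Xi$ is an $N\times N$ standard Gaussian matrix and $\Xi'$ is independent of $\Xi$. Thus $M_0+M_1$ has the law of
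\[
\mu\sqrt{N/(2n)}\,(V_0+V),
\]
with $V$ as in Lemma~\ref{gauss}(4) and $V_0$ symmetric and independent of $V$. We must count the eigenvalues of $V_0+V$ in an interval of length $O(\mu)$. By Lemma~\ref{gauss}(4), the count reaches $r$ with probability at most $(c'\mu N/r)^r$. For $r=\lceil ec'\mu N\rceil$ this is at most $e^{-r}$. Since $n^{s\eta-\kappa}\lesssim r\lesssim n^{-\kappa}x^{-s}$, the proof is complete.
\end{proof}

The next lemma is deterministic. It bounds from below the degree of a polynomial that is small at one point of every scale but has no root very close to any of these points.

\begin{lemma}\label{degree}
Let $0<\theta'\le\theta$ and $0<\eta<\theta'/4$. Let $H=H_n$ satisfy $\liminf H>0$ and $H=o(\ell/(\log\ell)^2)$. Put
\[
v_j=\eta\ell+jH,\qquad L_j=\tfrac12(\ell-sv_j),
\]
and let $K$ be the largest integer with $v_{K+1}\le(\theta'-\eta)\ell$. Suppose that $p\in\cP_m^0$, and that for each $j=0,\dots,K$ there is $u_j\in[v_j,v_j+(1-\eta)H]$ such that
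\[
|p(e^{-u_j})|\le1/e,\qquad\big|u_j+\log|z|\big|\ge e^{-(1+\eta)L_j}\ \text{ for all complex roots $z$ of $p$}.
\]
Then, uniformly in $p$ and in the $u_j$,
\[
\log m\ge(1-\eta)\big(\Gamma_s(\theta'-\eta)-\Gamma_s(\eta)-o(1)\big)\sqrt{\ell/H}.
\]
\end{lemma}

\begin{proof}
We have $\ell/4\le L_j\le\ell/2$ for $j\le K$. Put $\gamma_j=(1-\eta)\sqrt{H/L_j}$, which increases with $j$ and satisfies $\gamma_K\to0$. Define weights and a potential by
\[
\nu_j=\exp(\gamma_1+\dots+\gamma_j),\qquad \Psi(v)=\sum_{i=0}^K\nu_i\log|1-e^{v-u_i}| .
\]
We claim that $\Psi(v)\ge-c\ell$ whenever $v=-\log|z|$ for a root $z$ of $p$.

Write $\log|1-e^t|=\max\{t,0\}-\psi(|t|)$, where $\psi(t)=-\log(1-e^{-t})$. The function $\psi$ is decreasing, and it is at most both $\log(1+1/t)$ and $1/(e^t-1)$. Let $u_j$ be a point closest to $v$. By hypothesis,
\[
\psi(|v-u_j|)\le(1+\eta)L_j+1 .
\]
For $i\ne j$ we have $|v-u_i|\ge|u_i-u_j|/2\ge\eta H|i-j|/2$ and $\nu_i\le\nu_je^{\gamma_K|i-j|}$. Hence
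\[
\sum_{i\ne j}\nu_i\psi(|v-u_i|)\le2\nu_j\sum_{d\ge1}\frac{e^{\gamma_Kd}}{e^{\eta Hd/2}-1}\lesssim\nu_j .
\]
For $2\le d\le j$ we have $v-u_{j-d}\ge u_{j-1}-u_{j-d}\ge(d-2)H$ and $\nu_{j-d}\ge\nu_je^{-\gamma_jd}$. Together these bounds give
\begin{equation}\label{pot}
\Psi(v)\ge\nu_j\Big[H\sum_{d=2}^j(d-2)e^{-\gamma_jd}-(1+\eta)L_j-c'\Big].
\end{equation}

Choose a constant $M$ with $\int_0^Mte^{-t}\,dt>1-\eta$. If $j\gamma_j<M$, then $\nu_j\le e^M$, and \eqref{pot} gives $\Psi(v)\ge-c\ell$. If $j\gamma_j\ge M$, comparison with this integral shows that the sum in \eqref{pot} is at least $(1-\eta)\gamma_j^{-2}$. The bracket is then at least
\[
\frac{L_j}{1-\eta}-(1+\eta)L_j-c'\ge\eta^2L_j-c'\ge0 .
\]
This proves the claim.

Now $p(x)=\prod_z(1-x/z)$, and $|1-x/z|\ge\big|1-x/|z|\big|$ for $x>0$. Summing the claim over the roots,
\[
-\nu_K\ge\sum_{i=0}^K\nu_i\log|p(e^{-u_i})|\ge\sum_z\Psi(-\log|z|)\ge-cm\ell .
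\]
So $\log m\ge\gamma_1+\dots+\gamma_K-O(\log\ell)$. Finally,
\[
\sum_{j=1}^K\gamma_j=(1-\eta)\sqrt{\frac\ell H}\ \sum_{j=1}^K\frac H\ell\sqrt{\frac2{1-sv_j/\ell}} .
\]
The last sum tends to $\Gamma_s(\theta'-\eta)-\Gamma_s(\eta)$, and $\log\ell=o(\sqrt{\ell/H})$.
\end{proof}

Combining the last two lemmas, we find that every polynomial of low degree fails to damp some large group of empirical eigenvalues.

\begin{lemma}\label{core}
Suppose that Assumption 4 holds, and let $0<\theta'\le\theta$ and $\delta>0$. There are $\eta>0$, deterministic sets $I_0,\dots,I_K\subset\{1,\dots,n\}$ with $K=O(\ell)$, and numbers $x_j\in[n^{-\theta'+\eta},n^{-\eta}]$ with $|I_j|\gtrsim x_j^{-s}$, such that the following hold w.h.p.
\begin{enumerate}
\item $n^{-o(1)}x_j\le\hz_i\le x_j$, uniformly in $j$ and $i\in I_j$.
\item For every $p\in\cP_m^0$ with $\log m\le(\Gamma_s(\theta')-\delta)\sqrt{\ell/\log(\omega\rho)}$, there is a $j$ such that $|p(\hz_i)|>1/e$ for at least half of the indices $i\in I_j$.
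\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\theta'/4)$ so small that
\begin{equation}\label{eta}
(1-\eta)\sqrt{1-4\eta}\,\big(\Gamma_s(\theta'-\eta)-\Gamma_s(\eta)\big)>\Gamma_s(\theta')-\delta .
\end{equation}
Put $H=\log(\omega\rho)/(1-4\eta)$, take $v_j,L_j,K$ from Lemma~\ref{degree}, and set $x_j=e^{-v_j}$. With $B'=\limsup_ii^{1/s}\xi_i$ and $\phi(i)=\log(i^{1/s}/B')$, define
\[
I_j=\{i:\ v_j+\eta H\le\phi(i)\le v_j+2\eta H\}.
\]
Since $H$ is bounded away from zero and $v_j\ge\eta\ell$, we have $|I_j|\gtrsim e^{sv_j}$. All these indices lie between $cn^{s\eta}$ and $n$.

By \eqref{ostr} and the definition of $\omega$, such indices satisfy
\[
\phi(i)-o(1)\le-\log\zeta_i\le\phi(i)+(1-4\eta)H+o(1).
\]
Lemma~\ref{conc} with $t=\zeta_i$ shows that w.h.p.\ $\hz_i/\zeta_i=1+o(1)$ uniformly over them. Hence
\begin{equation}\label{window}
-\log\hz_i\in[v_j,v_j+(1-\eta)H]\qquad(i\in I_j).
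\end{equation}
This gives (1), because $e^H=n^{o(1)}$.

For (2), apply Lemma~\ref{split} with $\eta/2$ in place of $\eta$ and with $\kappa=s\eta/10$. Let $p$ be as stated, so that $m\le n^{o(1)}$. Say that $i\in I_j$ is \emph{near} a root $z$ of $p$ if $|\log(\hz_i/|z|)|<e^{-(1+\eta)L_j}$. If some $i\in I_j$ is near $z$, then \eqref{window} gives $v_j-1\le-\log|z|\le v_j+H+1$. So $|z|\in[n^{-\theta},n^{-\eta/2}]$ and, since $L_j\ge\ell/4$,
\[
W(|z|)\ge n^{-2\kappa}e^{-L_j-1}\ge e^{-(1+\eta)L_j}.
\]
By Lemma~\ref{split}, at most $cn^{-\kappa}|z|^{-s}\le n^{-\kappa+o(1)}|I_j|$ indices of $I_j$ are near $z$. As $p$ has at most $n^{o(1)}$ roots, fewer than half of the indices of $I_j$ are near any root.

If (2) failed for $p$, each $I_j$ would therefore contain an index $i$ that is near no root and has $|p(\hz_i)|\le1/e$. By \eqref{window}, the points $u_j=-\log\hz_i$ would satisfy the hypotheses of Lemma~\ref{degree}. Its conclusion and \eqref{eta} contradict the assumed bound on $m$.
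\end{proof}

\end{document}
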